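# Multiple-choice linear programs in randomized linear or nearly linear time, polynomial in the number of linking constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear programs whose $N$ nonnegative variables are divided into groups of size at most $b$. The variables of each group sum to one, and the groups are linked by $k$ equations with arbitrary real coefficients. This class contains the unbalanced Hitchcock problem and every linear program with $k$ equations and bounded variables. The classical linear-time algorithms for it are at least exponential in $k$. We give an exact Las Vegas algorithm with an expected number of $N(k+\min\{b,\log N\})^{O(1)}$ arithmetic operations. It applies the recent strongly polynomial algorithm for linear programming, as a black box, to small programs.

*Keywords:* Hitchcock transportation problem; Multiple-choice linear programming; Linear-time algorithms

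## 1. Introduction

A *multiple-choice linear program* has $N$ items, partitioned into $n$ groups of size at most $b$. Given $c_p\in\mathbb R$ and $u_p\in\mathbb R^k$ for each item $p$, and $\beta\in\mathbb R^k$, the task is to solve

$$\max\Big\{\sum_p c_px_p \;\Big|\; \sum_p x_pu_p=\beta,\ \ \sum_{p\in i}x_p=1\text{ for each group } i,\ \ x\ge0\Big\}.\tag{1}$$

We show that (1) can be solved with an expected number of

$$N\cdot(k+\min\{b,\log N\})^{O(1)}$$

arithmetic operations, without any assumption on the coefficients. For groups of arbitrary size, this is nearly linear in $N$ and polynomial in $k$. For $b\le k^{O(1)}$, it is $Nk^{O(1)}$.

The Hitchcock problem with $n$ sources and $k$ sinks is the case in which groups are sources, items are edges, and each $u_p$ is a multiple of a unit vector. Brenner [2] pointed out a gap between the algorithms for it: those that are linear in $n$ are exponential in $k$. He narrowed the gap by flow techniques. The linear-time algorithms of Dyer [8] and Zemel [22], however, solve all of (1). Our result shows that no network structure is needed to remove their exponential factor.

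In particular, the following problems can be solved in expected time $nk^{O(1)}$:

- linear programs with $k$ equations and $n$ variables that have finite lower and upper bounds (here $b=2$);
- least absolute deviations regression with $n$ observations and $k$ parameters;
- fractional assignment of $n$ objects to $k$ regions, subject to $k^{O(1)}$ arbitrary linear constraints.

The last problem covers the partitioning step of VLSI placement when modules use several resources in amounts that depend on the region. Inequalities are handled by slack variables, whose ranges can be bounded from the data.

Section 2 fixes the notation and passes to a dual formulation. Section 3 discusses earlier work and the ideas we borrow. Section 4 contains the algorithm and its analysis.

## 2. Multiple-choice programs and their duals

*Time* counts additions, subtractions, multiplications, divisions and comparisons of reals, operations on indices, and draws of random integers. We make no claim about the encoding length of intermediate numbers.

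A linear program with $d$ variables and $m$ inequalities can be solved, with a dual solution, in time $O(dm^2+m^{50})$ [14, Theorem 1]. The first polynomial bound is due to [17]. Clarkson's algorithm [4] reduces the problem to programs with $O(d^2)$ inequalities. Together they take expected time $md^{O(1)}$, and we solve explicit linear programs in this way.

An *instance* consists of a nonempty polytope $Y\subseteq\mathbb R^k$ given by $m$ inequalities, an affine function $\ell_0$, and nonempty groups of items, each item $p$ having an affine function $\ell_p$. A *plan* is a vector $x\ge0$ that sums to one on each group. We write $x(D):=\sum_{p\in D}x_p$ and

$$F(y):=\ell_0(y)+\sum_i\max_{p\in i}\ell_p(y),\qquad L_x:=\ell_0+\sum_px_p\ell_p,\qquad \operatorname{val}(x):=\min_{y\in Y}L_x(y).$$

By duality, $\max_x\operatorname{val}(x)=\min_YF$. To *solve* the instance is to find a plan $x$ and a point $y\in Y$ with $\operatorname{val}(x)=F(y)$.

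**Lemma 1.** *Program (1) reduces in time $Nk^{O(1)}$ to solving $O(k^2)$ instances with $m\le2k$, at most $N$ items and groups of size at most $b$. If (1) is feasible, an optimal dual solution is also obtained.*

**Proof.** Minimize $\sum_i\max_{p\in i}u_p\cdot y-\beta\cdot y$ over each facet of $[-1,1]^k$. Let $\rho$ be the smallest value, attained at $\bar y$. If $\rho<0$, then (1) is infeasible.

If $\rho=0$, feasible solutions use only items that maximize $u_p\cdot\bar y$ in their group. Delete the other items. The combination of the equations with multipliers $\bar y$ now holds for every plan, so we drop one equation and repeat. The case $k=0$ is trivial. A dual solution of the reduced program becomes one of the original program if we add a multiple of $\bar y$ large enough to make the deleted items inactive.

If $\rho>0$, put $\ell_p(y):=c_p+u_p\cdot y$, $\ell_0(y):=-\beta\cdot y$ and $C:=\sum_i\max_{p\in i}|c_p|$. Then $F(y)\ge\rho\|y\|_\infty-C$ and $F(0)\le C$. Solve the instance on the cube $Y$ of radius $2C/\rho+1$. The resulting $y$ is interior to $Y$ and minimizes $L_x$ there, so $L_x$ is constant. Hence $x$ is feasible for (1) with objective value $F(y)$, and both solutions are optimal. □

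We need dual solutions that can be added. A *price* is a triple $\pi=(\alpha,y,h)$ with $\alpha\ge0$, $y\in Y$ and a real $h_i$ for each group. We identify it with the vector $(\alpha,\alpha y,h)$, so that prices form a convex cone. For affine $\ell$, put $\ell(\pi):=\alpha\ell(y)$. If $t$ is the value of a known plan, the *slack* of an item $p\in i$ and the *gap* are

$$s_p(\pi):=h_i-\ell_p(\pi),\qquad \operatorname{gap}(\pi):=\ell_0(\pi)+\sum_ih_i-\alpha t .$$

Both are linear in $\pi$. A price is *feasible* if all slacks are nonnegative. The *natural price* of $y$ has $\alpha=1$ and $h_i=\max_{p\in i}\ell_p(y)$. Its gap is $F(y)-t$, and its slacks are denoted by $s_p(y)$.

## 3. Previous approaches

For the Hitchcock problem, Tokuyama and Nakano [19] obtain time $O(nk^2\log^2n)$. Brenner [2] obtains $O(nk^2(\log n+k\log k))$ by inserting the sources in order of decreasing supply. Both algorithms rely on the flow structure.

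Dyer [8] and Zemel [22] solve (1) in time $O(N)$ for fixed $k$, and Megiddo and Tamir [16] extend this to certain separable quadratic programs. These algorithms use Megiddo's multidimensional search [15], whose recursion on the dimension costs a factor at least exponential in $k$. The nearly linear algorithm for block-structured programs in [7] also has such a factor. Interior point methods are nearly linear in the number of bounded variables and polynomial in $k$ [1], but their operation count depends on the numerical data.

Applied directly to (1), the algorithms of [14,17] take time polynomial in $N$, of high degree. Clarkson's reduction gives only $N(n+k)^{O(1)}$, because the dual has a variable for every group.

We borrow several ideas. Treating large objects first and keeping solutions almost unsplit come from [2]; for the latter see also [21]. Doubling the weights of violated constraints is taken from [4]. Tardos [18] and Chubanov [3] use approximate dual solutions to restrict variables. We use the shallow-cut ellipsoid method [11] and, as in [6], cut only where the ellipsoid is wide. The determinant argument in Lemma 7 is familiar from online row sampling [5]. Section 4.5 uses Megiddo's search, a crude form of Forster's transform [10], and the application of that transform to point location [12,13].

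## 4. Our approach

An *$(S,M)$-certificate* is a plan $x$ together with a point $y\in Y$ such that, for $g:=F(y)-\operatorname{val}(x)$, either $g=0$ or at least $S$ items satisfy $s_p(y)\ge Mg$. If $g>0$, these items have total mass at most $1/M$ in every optimal plan. An $(N+1,1)$-certificate solves the instance.

We compute an $(S,M)$-certificate by recursive calls with smaller targets. It is essential that these targets add up to barely more than $S$, since even a constant factor lost on each level would be too much. Each recursive call sees only a small part of the instance, so its answer may be wrong for the whole. We show that few answers are wasted and that the others can be merged.

For the input instance, put

$$\kappa:=\kappa_0+k+m+\lceil\log_2N\rceil,$$

where $\kappa_0$ is a sufficiently large absolute constant. This number stays fixed throughout the recursion. We will verify in Theorem 9 that every call has at most $2^\kappa$ items and $1\le M\le2^{5\kappa^2}$.

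### 4.1. Almost unsplit solutions

**Lemma 2.** *Every instance has an optimal plan with at most $2(k+1)$ entries strictly between 0 and 1.*

**Proof.** Let $x$ be optimal. The plans $x'$ with $L_{x'}=L_x$ form a polytope defined by nonnegativity and $n+k+1$ equations. A vertex has at most $n+k+1$ positive entries. Hence at most $k+1$ groups are split, and they contain at most $2(k+1)$ positive entries. □

### 4.2. Large items first

Items cannot be sorted by size, because size depends on the direction $y$. The next lemma replaces sorting.

**Lemma 3.** *Given $S$, in time $\kappa^{O(1)}$ per item we can declare at most $2(k+1)S$ items heavy and the rest light, and find linearly independent affine functions $d_1,\dots,d_r$, such that the following holds with $a(\pi):=(d_1(\pi),\dots,d_r(\pi))$.*

(i) *If $p,p'$ are light items of the same group, then $\ell_p-\ell_{p'}=\sum_l\zeta_ld_l$ with $\|\zeta\|_1\le2^\kappa$.*

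(ii) *If $a(\pi)\neq0$ and all heavy items have nonnegative slack, then at least $S$ of them have slack at least $2^{-2\kappa^2}\|a(\pi)\|_1$.*

**Proof.** From any list of vectors in $\mathbb R^{k+1}$, Gaussian elimination with partial pivoting selects a basis of their span. All multipliers have absolute value at most one. So each vector of the list has coefficients of $\ell_1$-norm at most $2^{k+1}$ in this *pivot basis*.

Initially all items are light, and those of each group are kept in a linked list. Build a balanced binary tree with one leaf per item. The leaf of a light item stores the difference between its function and that of its successor, if this exists and is nonzero. An inner node stores a pivot basis of the vectors at its children.

Repeat the following $S$ times, or until the root stores nothing. Declare heavy the items that define the differences at the root, call them a *layer*, and remove them from the lists. Then update the $O(k)$ affected paths of the tree.

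Finally, let $d_1,\dots,d_r$ be a pivot basis of the differences between each light item and the first light item of its group. This gives (i).

If $r\geq1$, there are $S$ disjoint layers. When a layer was chosen, each $d_l$ was a signed sum of at most $2^\kappa$ leaf vectors. Each leaf vector had coefficients of $\ell_1$-norm at most $2^{(k+1)\kappa}$ in the root basis. So the layer contains items $p,p'$ of one group with
$$|s_p(\pi)-s_{p'}(\pi)|=|(\ell_p-\ell_{p'})(\pi)|\ge2^{-2\kappa^2}\|a(\pi)\|_1.$$
One of these two items has the required slack. □

### 4.3. Merging certificates

The next lemma turns many infeasible dual solutions into feasible ones. If each constraint is violated only rarely, most of the large slacks survive.

**Lemma 4.** *Let $v_1,\dots,v_\lambda\in\mathbb R^d$. Let $\Phi$ be a finite set of linear functionals, each negative on at most $f$ of these points. For each $j$, let $\Phi_j\subseteq\Phi$ satisfy $\varphi(v_j)\ge1$ for all $\varphi\in\Phi_j$. Then, for all but at most $d(2(d+1)f+1)$ indices $j$, some $v\in\operatorname{conv}\{v_1,\dots,v_\lambda\}$ satisfies*
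$$\varphi(v)\ge0\quad(\varphi\in\Phi),\qquad \varphi(v)\ge\tfrac1{d+1}\quad(\varphi\in\Phi_j).$$

**Proof.** We may assume $\lambda>(d+1)f$. Call $j$ *bad* if no such $v$ exists. For bad $j$, Helly's theorem gives at most $d+1$ of the inequalities that already have no solution in the convex hull. Let $X_j$ be the set of indices $j'$ such that one of their functionals is negative at $v_{j'}$. Then $|X_j|\le(d+1)f$.

All these functionals are nonnegative on the nonempty polytope $\operatorname{conv}\{v_{j'}:j'\notin X_j\}$. So at each of its points, one of those belonging to $\Phi_j$ is below $1/(d+1)$. By the minimax theorem, a convex combination $\bar\varphi_j$ of the latter satisfies
$$0\le\bar\varphi_j(v_{j'})<\tfrac1{d+1}\quad(j'\notin X_j),\qquad\bar\varphi_j(v_j)\ge1 .$$

Join distinct bad indices $j,j'$ if $j'\in X_j$ or $j\in X_{j'}$. This graph has average degree at most $2(d+1)f$. If there were more bad indices than claimed, Turán's theorem would give an independent set of size $d+1$. On this set, the matrix $(\bar\varphi_j(v_{j'}))$ is strictly diagonally dominant and hence nonsingular. But its rank is at most $d$. □

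### 4.4. The algorithm

We describe the call CERTIFY$(I,S,M)$, which returns an $(S,M)$-certificate for the instance $I$. If $S\le\kappa^{41}$, it solves $I$ by linear programming. Otherwise it applies Lemma 3 and uses the parameters

$$q:=\Big\lceil\frac S{\kappa^{13}(\kappa^5-\kappa^4)}\Big\rceil,\qquad S':=q+2\kappa^{21},\qquad M':=2^{5\kappa}M,\qquad\delta:=2^{-8\kappa^2}.$$

All data below are local to the call.

**The small instance.** Let $H$ be the set of groups containing a heavy item, and $G$ the set of the other groups. Fix one item in each group of $G$, and let $\ell_G$ be the sum of their functions. For a plan $x$, the groups of $G$ contribute $\ell_G+\sum_l\xi_l(x)d_l$ to $L_x$, for a unique vector $\xi(x)\in\mathbb R^r$. These vectors form a polytope $Z\subseteq[-2^{2\kappa},2^{2\kappa}]^r$.

We keep a growing list of plans on $G$. The *auxiliary group* has one item for each listed plan, whose function is the contribution of that plan. Let $I_1$ be the instance with the groups of $H$ and the auxiliary group.

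We also keep a growing subinstance $J$ of $I_1$ that contains all heavy and all auxiliary items. Every plan of $J$ yields a plan of $I$ with the same function $L_x$. Let $t$ be the best value of a plan of $J$ found so far. Thus $t$ never exceeds the optimum of $J$.

**Locating the contribution of $G$.** For a price $\pi$ of $I_1$, define
$$\psi_\pi(\xi):=\ell_0(\pi)+\ell_G(\pi)+\sum_{i\in H}h_i-\alpha t+a(\pi)\cdot\xi .$$
The definitions give
$$\psi_\pi(\xi(x))\le\operatorname{gap}(\pi)\qquad\text{if $\pi$ is feasible and $x$ is listed},\tag2$$
$$\sum_{i\in H}\sum_{p\in i}x_ps_p(\pi)\le\psi_\pi(\xi(x))\qquad\text{if $x$ is a plan of $I$ with }\operatorname{val}(x)\ge t.\tag3$$

We keep a polytope $P$, initially the cube above. It is described by inequalities valid for $Z$ and by *cuts* $\psi_\pi\ge0$, where $\pi$ has nonnegative slacks on $H$. Cuts are always read with the current $t$, so $P$ only shrinks. By (3), $P$ contains $\xi(x)$ whenever $\operatorname{val}(x)\ge t$. In particular, it is nonempty.

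We also keep an ellipsoid $E$ with center $\xi_E$, initially the ball of radius $2^{3\kappa}$ about the origin, such that
$$P+[-\delta,\delta]^r\subseteq E.\tag4$$
Write $\omega(a):=\max_{\xi\in E}a\cdot(\xi-\xi_E)$. If $r=0$, all these sets are single points and $\omega=0$. There are three subroutines concerning $P$ and $E$.

SHRINK$(a)$ replaces $E$ by an ellipsoid containing $\{\xi\in E: a\cdot(\xi-\xi_E)\ge-\omega(a)/(2\kappa)\}$. The shallow-cut formula [11, Section 3.3] multiplies the volume by at most $1-\Omega(1/\kappa)$. Its only square root is $\omega(a)$, which can be avoided. For $\|a\|_\infty=1$, (4) and the bound on the volume give $\delta\le\omega(a)\le2^{\kappa^{O(1)}}$. Bisection finds $\omega'$ with $1\le\omega'/\omega(a)\le1+\kappa^{-3}$, and we first inflate $E$ so that $\omega(a)=\omega'$.

CENTER lists a plan $x$ on $G$ with $\|\xi(x)-\xi_E\|_\infty\le2\delta$. By bisection, round the coordinates of the items and of $\xi_E$ to $\kappa^{O(1)}$ bits, so that $\xi_E$ and every $\xi(x)$ move by at most $\delta/4$ in each coordinate. Let $\tilde Z$ be the rounded polytope plus $[-\frac32\delta,\frac32\delta]^r$. A linear function can be maximized over $\tilde Z$ group by group. By the equivalence of optimization and separation for rational polytopes [11, Theorem 6.4.9], $\kappa^{O(1)}$ such maximizations decide whether the rounded center lies in $\tilde Z$.

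- If it does, it is a convex combination of the maximizers found, since the run is equally valid for their convex hull. This gives $x$.
- Otherwise we obtain $a\neq0$ with $a\cdot(\xi-\xi_E)\ge\delta\|a\|_1$ on $Z$. We add this inequality to $P$, call SHRINK$(a)$, and repeat. This preserves (4).

FINISH$(\pi)$ is applied to a price with $\alpha>0$ and nonnegative slacks on $H$. It computes $\Delta:=\max_P\psi_\pi$. By duality, adding a nonnegative combination of the prices of the cuts gives $\pi'$ with $\psi_{\pi'}\le\Delta$ on $Z$. Setting $h_i:=\max_{p\in i}\ell_p(\pi')$ for $i\in G$ gives a feasible price of $I$ with gap at most $\Delta$. We return its point $y$ and the best plan found.

Lowering some $h_i$ to its natural value reduces the gap and the slacks of that group by the same amount. Since $M\ge1$, we conclude:
$$\text{FINISH}(\pi)\text{ returns an $(S,M)$-certificate if $\Delta=0$ or $S$ items of $H$ have }s_p(\pi)\ge M\Delta.\tag5$$

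**Sampling.** Every item of $H$ has a *first weight*, and every light item of $H$ also has a *second weight*. All weights are initially 1. A *sample* from a set consists of $\kappa^{21}$ independent draws, proportional to the specified weights.

We keep a price $\theta$ of $I_1$ with positive slacks. To *reset* $\theta$ is to set $\alpha=0$ and all $h_i=2^{-\kappa}$. The subroutine REFRESH treats every group of $H$ that has light items. It adds to $J$ a sample of these items, by second weights, and one of them with smallest $s_p(\theta)$.

Whenever weights are doubled, the items concerned form a subset of a sampled set and avoid its latest sample. If they carry more than the fraction $\varepsilon:=1/(2\kappa^{18})$ of its weight, we abort and restart the entire computation.

**Rounds.** We keep a set $O$ of non-auxiliary items of $J$ that are already certified. A *round* starts with the set $A$ of items of $J$ outside $O$. It performs the following *step* for $j=1,\dots,\kappa^5$.

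(a) Draw a sample $R$, by first weights, from the items of $J$ outside $A$ (if there are any). Call CERTIFY with $S'$ and $M'$ on the restriction of $J$ to $A\cup R$. Let $(x_j,y_j)$ be the result and $g_j$ its gap in that restriction. Update $t$.

(b) For each item $p\in i$ of $J$, put $e_{jp}:=\ell_p(y_j)-\max_{p'\in i\cap A}\ell_{p'}(y_j)$. Let $w:=\max(\{0\}\cup\{e_{jp}:p\in R\})$. Double the first weight of all items with $e_{jp}>w$. Then, if $w>2g_j$, stop: the round *fails*.

(c) If $g_j>0$, choose a set $D_j\subseteq A$ of $q$ non-auxiliary items whose slack at $y_j$ in the restriction is at least $M'g_j$. Remove $D_j$ from $A$.

After the last step, the round *succeeds* if every group $i$ has an item $p_i\in A$ with $e_{jp_i}\ge-2^{\kappa+1}g_j$ for all $j$. Otherwise it fails.

The set $D_j$ exists by the choice of $S'$, as there will be fewer than $\kappa^5$ auxiliary items. Since $w\le2g_j$,
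$$e_{jp}\le-(M'-2)g_j\qquad(p\in D_j).\tag6$$
So (c) never removes the best item of $A$ from a group. Lemma 5 below extracts a triple $(y,\gamma,D)$ from a successful round.

---

CERTIFY$(I,S,M)$, for $S>\kappa^{41}$

*Input:* An instance $I$ and numbers $S$, $M$.

*Output:* An $(S,M)$-certificate for $I$.

① Apply Lemma 3. Call CENTER, reset $\theta$, and call REFRESH. Let $t$ be the value of any plan of $J$. Set $O:=\emptyset$ and $\pi^+:=0$.

② Run rounds until one succeeds, and let $(y,\gamma,D)$ be its result. Let $\pi$ be the natural price of $y$ in $J$. Let $\tau\ge0$ be minimal such that $\pi+\tau\theta$ is feasible for $I_1$.

③ IF $\tau\le2^\kappa\gamma$: set $\pi:=\pi+\tau\theta$ and $\gamma:=2^{\kappa+2}\gamma$.

 ELSE (*update*): double the second weight of all items with $s_p(\pi)<0$, set $\theta:=\theta+\pi/(8\kappa\tau)$, and call REFRESH. If $\delta\|a(\theta)\|_1<2$, go to ②. Otherwise set $\pi:=\theta$ and $\gamma:=2$.

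④ Set $a:=a(\pi)$. IF $\omega(a)>2\kappa(\gamma+3\delta\|a\|_1)$ (*cut*): add $\psi_\pi\ge0$ to $P$, call SHRINK$(a)$ and CENTER, reset $\theta$, call REFRESH, and go to ②.

⑤ IF $\gamma\le\delta\|a\|_1$: return FINISH$(\pi)$.

⑥ (*Commit*) Set $O:=O\cup D$ and $\pi^+:=\pi^++\pi/\gamma$. IF $|O|\ge S$: return FINISH$(\pi^+)$. Otherwise go to ②.

---

In the analysis we consider only the first $2\kappa^{13}$ rounds of a call; Theorem 8 shows that there are no others. They contain at most $1/\varepsilon$ steps. So the total weight of either kind stays below $e\cdot2^\kappa$, and
$$\text{no weight is doubled more than }2\kappa\text{ times.}\tag7$$

**Lemma 5.** *After a successful round we can find, in expected time $\kappa^{O(1)}$ per item of $J$, a point $y\in Y$, a number $\gamma\ge0$ and a set $D$ such that, in the instance $J$:*

(i) *$F(y)\le t+\gamma$;*

(ii) *if $\gamma>0$, then $D$ consists of at least $S/\kappa^{13}$ non-auxiliary items outside $O$, each with $s_p(y)\ge2^{2\kappa+2}M\gamma$.*

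**Proof.** Put $K:=2^{\kappa+2}$ and $L:=\ell_0+\sum_i\ell_{p_i}$. For each item $p\in i$ of $J$, define
$$\varphi_p(y,g):=\ell_{p_i}(y)-\ell_p(y)+Kg .$$
Then $\varphi_p(y_j,g_j)\ge2g_j-e_{jp}$. This is nonnegative unless the first weight of $p$ was doubled in step $j$, which by (7) happens for at most $2\kappa$ indices $j$. By (6), it is at least $M'g_j$ for $p\in D_j$.

All $p_i$ belong to $A$ throughout the round, so $L(y_j)\le t+g_j$. If $(y,g)$ is a convex combination of the pairs $(y_j,g_j)$ on which all $\varphi_p$ are nonnegative, it follows that
$$F(y)\le L(y)+2^\kappa Kg\le t+K^2g,\qquad s_p(y)\ge\varphi_p(y,g)-Kg.\tag8$$

Suppose more than $2\kappa^2$ steps have $g_j=0$. Then any $k+1$ of the inequalities $\varphi_p(y,0)\ge0$ hold at one of the corresponding points $y_j$. By Helly's theorem, all of them hold at some convex combination $y$ of these points. We take $\gamma:=0$.

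Otherwise, discard the steps with $g_j=0$. Apply Lemma 4 to the vectors $(1,y_j,g_j)/g_j\in\mathbb R^{k+2}$ and the homogenized functionals $\varphi_p/M'$, with $\Phi_j$ given by $D_j$. At most $2\kappa^2+\kappa(4\kappa^2+1)\le\kappa^4$ steps are discarded or bad. Let $D$ be the union of the disjoint sets $D_j$ of the other steps. Then $|D|\ge(\kappa^5-\kappa^4)q\ge S/\kappa^{13}$.

Average the vectors given by Lemma 4 and divide by the first coordinate. This yields a convex combination $(y,g)$ with $g>0$, all $\varphi_p(y,g)\ge0$, and $\varphi_p(y,g)\ge M'g/\kappa^6$ for $p\in D$. With $\gamma:=K^2g$, both claims follow from (8).

All these points are found by linear programs whose variables are at most $\kappa^5$ convex multipliers. □

**Lemma 6.** *Consider a period in which $J$ does not change and $x(O)\le1/4$ for all its optimal plans $x$. At most $4\kappa^2$ rounds fail in this period.*

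**Proof.** Fix an optimal plan $x^*$ of $J$ as in Lemma 2, and let $B$ be its set of at most $2\kappa$ fractional items. By (7), it suffices to show that a round succeeds if it doubles no first weight in $B$.

We show by induction that the mass of $x^*$ outside $A$ stays at most $1/2$. If this holds in step $j$, every item outside $A$ with positive mass belongs to $B$, and so it has $e_{jp}\le w$. Let $F_A$ be the function $F$ of the restriction to $A$. Then
$$\operatorname{val}(x_j)\le L_{x^*}(y_j)=F_A(y_j)+\sum_px^*_pe_{jp}\le F_A(y_j)+\frac w2-\sum_{p\in A}x_p^*|e_{jp}| .$$
On the other hand, $F_A(y_j)+w\le F_{A\cup R}(y_j)=\operatorname{val}(x_j)+g_j$. Hence
$$\frac w2+\sum_{p\in A}x^*_p|e_{jp}|\le g_j.\tag9$$

So the round does not fail in (b), and (6) gives $x^*(D_j)\le1/(M'-2)$. The mass outside $A$ therefore stays at most $1/4+\kappa^5/(M'-2)\le1/2$.

At the end, each group has an item $p_i\in A$ of mass at least $2^{-\kappa-1}$. By (9), these items pass the final test. □

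The next lemma is what allows groups of unbounded size.

**Lemma 7.** *The price $\theta$ always has positive slacks and gap at most 2. After a reset, there are $O(\kappa^5)$ updates before the next reset or the end of the call.*

**Proof.** Let $\theta_0$ be the reset price, and let $\theta_j=\theta_{j-1}+\pi_j$ be the result of the $j$-th update. We have $\operatorname{gap}(\theta_0)\le1$ and $\operatorname{gap}(\pi_j)\le2^{-\kappa}$. Gaps do not increase when $t$ grows, so the gap of $\theta$ is at most 2.

By the choice of $\tau$, we have $s_p(\pi_j)\ge-s_p(\theta_{j-1})/(8\kappa)$. By (7), $s_p(\pi_j)$ is negative for at most $2\kappa$ indices $j$. Put $U_{jp}:=2^{-\kappa}+\sum_{l\le j}|s_p(\pi_l)|$. Each negative term with $l\le j$ has absolute value at most $U_{jp}/(8\kappa)$, so together they amount to at most $U_{jp}/4$. Thus
$$s_p(\theta_j)\ge U_{jp}/2>0.\tag{10}$$

In update $j$, let $p$ be an item that determines $\tau$. It lies outside $J$, so it is light. Let $p'$ be the light item of its group with smallest slack under $\theta_{j-1}$ that REFRESH has put into $J$. Then $s_{p'}(\pi_j)\ge0$.

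Let $\zeta$ be the coefficient vector of $\ell_p-\ell_{p'}$, and put $a_l:=a(\pi_l)$. Then $\zeta\cdot a_l=s_{p'}(\pi_l)-s_p(\pi_l)$. By (10),
$$\zeta\cdot a_j\ \ge\ \frac{s_p(\theta_{j-1})+s_{p'}(\theta_{j-1})}{16\kappa}\ \ge\ \frac1{32\kappa}\Big(2^{-\kappa}+\sum_{l<j}|\zeta\cdot a_l|\Big).$$

Define $Q_j:=2^{-4\kappa}\mathrm{Id}+\sum_{l\le j}a_la_l^{\mathsf T}$. Since $\|\zeta\|_2\le2^\kappa$, the last parenthesis is at least $(\zeta^{\mathsf T}Q_{j-1}\zeta)^{1/2}$. The Cauchy–Schwarz inequality now gives
$$\det Q_j/\det Q_{j-1}=1+a_j^{\mathsf T}Q_{j-1}^{-1}a_j\ge1+(32\kappa)^{-2}.$$

An update with $\delta\|a(\theta_j)\|_1\ge2$ leads to a reset in ④ or to the end in ⑤. All earlier updates therefore have $\|a_j\|_1\le4/\delta$. Up to that point, $\log(\det Q_j/\det Q_0)=O(\kappa^3)$. Hence there are $O(\kappa^5)$ updates. □

**Theorem 8.** *Unless the computation is aborted, CERTIFY returns an $(S,M)$-certificate after at most $\kappa^{13}+\kappa^{12}$ rounds.*

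**Proof.** By induction on $S$, the recursive calls are correct. On entering ④, the price $\pi$ is feasible for $I_1$, has $\alpha>0$, and has gap at most $\gamma$. This follows from Lemmas 5 and 7. By (2), applied to the plan listed last,
$$\psi_\pi(\xi_E)\le\gamma+2\delta\|a\|_1 .\tag{11}$$

*Cuts.* After a cut is added, (11) shows that every $\xi\in P+[-\delta,\delta]^r$ satisfies
$$a\cdot(\xi-\xi_E)\ge-\gamma-3\delta\|a\|_1\geq-\omega(a)/(2\kappa).$$
So (4) is preserved. As $P$ is nonempty, $E$ always has volume at least $\delta^r$. Hence SHRINK is called $O(\kappa^4)$ times. In particular, CENTER terminates, and there are $O(\kappa^4)$ cuts and auxiliary items.

If no cut is made, then (11) and $P\subseteq E$ give
$$\psi_\pi\le12\kappa\max\{\gamma,\delta\|a\|_1\}\quad\text{on }P.\tag{12}$$
This remains true as $t$ grows and $P$ shrinks.

*Returning in ⑤.* Here $\Delta\le12\kappa\delta\|a\|_1$. If $a=0$, then $\Delta=0$. Otherwise Lemma 3(ii) provides $S$ items with slack at least $2^{-2\kappa^2}\|a\|_1\ge M\Delta$. In both cases (5) applies.

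*Commits.* Step ⑥ is reached only through the first branch of ③, and only with $\gamma>0$. By Lemma 5, the items of $D$ have $s_p(\pi)\ge2^\kappa M\gamma$, and there are at most $\kappa^{13}$ commits. With (12), we always have
$$\psi_{\pi^+}\le12\kappa^{14}\ \text{ on }P,\qquad s_p(\pi^+)\ge2^\kappa M\quad(p\in O).$$
So (5) applies once $|O|\ge S$. Moreover, (3) gives $x(O)\le12\kappa^{14}2^{-\kappa}\le1/4$ for every plan of value at least $t$. Thus $A$ meets every group at the start of each round, and the hypothesis of Lemma 6 holds.

*Counting.* By Lemma 7, there are $O(\kappa^9)$ cuts and updates in total, and $J$ changes only on these occasions. By Lemma 6, $O(\kappa^{11})$ rounds fail. Every successful round leads to an update, a cut, a commit or the end of the call. This proves the bound. □

**Theorem 9.** *An instance with $N$ items, in groups of arbitrary size, can be solved in expected time $N(k+m+\log N)^{O(1)}$.*

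**Proof.** Call CERTIFY with $S=N+1$ and $M=1$. For $S>\kappa^{41}$ we have $S'\le S/2$, so the recursion has depth at most $\kappa$. This gives $M\le2^{5\kappa^2}$. Each level adds fewer than $\kappa^5$ items, so every instance has at most $N+\kappa^6\le2^\kappa$ items, as assumed.

By Theorem 8, a call makes at most $\kappa^{17}(\kappa+1)$ recursive calls. Their targets add up to at most
$$\kappa^{17}(\kappa+1)\Big(\frac S{\kappa^{17}(\kappa-1)}+3\kappa^{21}\Big)\le\Big(1+\frac3\kappa\Big)S .$$
Hence the targets on each level of the recursion add up to $O(N)$.

There are $O(kS)$ heavy items and groups in $H$, and REFRESH is called $O(\kappa^9)$ times. So $J$ has $S\kappa^{O(1)}$ items. As $S\le\kappa^{18}S'$, the number of items in every call is at most $\kappa^{O(1)}$ times its target. Apart from recursion, a call takes expected time $\kappa^{O(1)}$ per item. One attempt therefore takes expected time $N\kappa^{O(1)}$.

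It remains to bound the probability of an abort. Condition on the state when a sample is drawn. The set whose weights may then be doubled is determined by the signs, at some point $(y,w)\in\mathbb R^{k+1}$, of at most $2^{2\kappa}$ fixed affine functions. These are the functions $\ell_p(y)-\ell_{p'}(y)-w$ for first weights, and $\ell_p(y)-w$ for second weights. So there are at most $2^{3\kappa^2}$ possible sets.

The sample misses a given set of relative weight above $\varepsilon$ with probability at most $e^{-\kappa^3/2}$. At most $N\kappa^{O(1)}\le2^{2\kappa}$ samples are drawn in an attempt. By the union bound, an attempt is aborted with probability less than $1/2$. □

### 4.5. Linear time for small groups

If $\log n\le(k+b)^{O(1)}$, Theorem 9 is already linear in $n$. For larger $n$ we can afford an additive cost of $2^{(k+b)^{O(1)}}$. We use it to treat whole classes of groups at once. Put $d:=k+1\ge2$ and regard affine functions as vectors in $\mathbb R^d$.

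**Lemma 10.** *Given an array $X$ of nonzero vectors in $\mathbb R^d$ and an integer $\tau$, in time $2^{(d+\tau)^{O(1)}}$ we can find a subspace $V$, with a coordinate system, such that the following holds with probability at least $1-2^{-\tau}$. For every $z\in\mathbb R^{\dim V}$, at least $|X|/(2d^2)$ vectors $v$ of $X$ lie in $V$ and satisfy, in these coordinates,*
$$|v\cdot z|\ge d^{-4}\|v\|_\infty\|z\|_1.\tag{13}$$

**Proof.** Draw $\nu$ vectors of $X$ uniformly at random.

*Claim:* The sample contains $\lceil\nu/d^2\rceil$ disjoint bases of a common subspace $V\neq0$. Their vectors can be scaled by positive factors so that each has coefficients of absolute value at most $d$ in each of the bases.

*Proof of the claim:* Choose $V$ to maximize $|W|/e$, where $W$ is the part of the sample in $V$ and $e:=\dim V$. Then $|W|/e\ge\nu/d$. The constant vector $e/|W|$ satisfies the rank inequalities, so it lies in the base polytope of the matroid of $W$ [9].

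Among the distributions on bases with these marginals, maximize the expectation of $\log|\det|$. The dual variables give a scaling of $W$ under which every basis in the support has maximum $|\det|$.

For a linear functional $\varphi$ on $V$, call a scaled vector $v\in W$ *large* if $|\varphi(v)|\ge\max_W|\varphi|/e$. By Cramer's rule, each basis in the support contains a large vector. The marginals are $e/|W|$, so at least $|W|/e$ vectors are large.

Now remove a basis of maximum $|\det|$ among the remaining vectors, and do this $\lceil|W|/e^2\rceil$ times. Before each removal, the remaining vectors include a large one for every $\varphi$, so they span $V$. Each coordinate functional of the removed basis is at most 1 in absolute value on the remaining vectors. Hence it is at most $e$ on $W$. This proves the claim.

We find such bases by enumeration. For given bases, the conditions on the scaling factors are bounds on their ratios, which the multiplicative Bellman–Ford algorithm solves.

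Take coordinates in the first scaled basis. All scaled vectors of the bases have $\|v\|_\infty\le d$. Each basis contains a vector with $|v\cdot z|\ge\|z\|_\infty/d^2$, because it expresses the unit vectors with coefficients at most $d$. So a fraction $1/d^2$ of the sample satisfies (13), which is invariant under scaling.

The set of $v\in V$ satisfying (13) is a Boolean combination of $O(d)$ halfspaces. Over all choices of $V$, coordinates and $z$, these sets have VC-dimension $d^{O(1)}$. By the uniform convergence theorem [20], some $\nu=(d+\tau)^{O(1)}$ estimates all their frequencies within $1/(2d^2)$ with the required probability. □

A *linear decision tree* branches at each node on the sign of an affine function of $y\in\mathbb R^k$. The points that reach a leaf form its *cell*.

**Lemma 11.** *Given $N'$ nonzero affine functions and an integer $\tau$, in expected time $N'(k+\tau)^{O(1)}+2^{(k+\tau)^{O(1)}}$ we can construct:*

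(i) *a partition of the functions into $2^{(k+\tau)^{O(1)}}$ classes;*

(ii) *a linear decision tree of depth $(k+\tau)^{O(1)}$;*

(iii) *for each nonempty cell, a list of "settled" classes that together contain all but $2^{-\tau}N'$ of the functions. For each settled class, we know either that all its functions are nonnegative on the cell or that all are nonpositive on it.*

**Proof.** Apply Lemma 10 and split the functions as follows. Those outside $V$ form one part. The others are grouped according to the cube containing $v/\|v\|_\infty$ in a grid of side $d^{-4}$. Split every part in the same way, to depth $2d^2\tau$. The final parts are the classes.

The corners of the cubes are themselves nonzero affine functions. Call a cube *settled at $y$* if its corners are all nonnegative or all nonpositive at $y$. Evaluation at $y$ is a functional $z=z(y)$ on $V$, and (13) implies that the cube of $v$ is settled at $y$. So, for every $y$, at most a fraction $(1-1/(2d^2))^{2d^2\tau}\le2^{-\tau}$ of the functions never enter a settled cube.

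It remains to build a tree that determines the signs of all $2^{(k+\tau)^{O(1)}}$ corners. Apply Lemma 10 to the corners whose sign is still unknown. The coordinates of $z(y)$ are affine in $y$. So $O(d\log d)$ sign tests either show $z=0$ or find $z'$ with $\big\|z/\|z\|_\infty-z'\big\|_1\le d^{-4}/3$.

In the first case, all corners in $V$ vanish at $y$. In the second, we know the sign of each corner $v\in V$ with $|v\cdot z'|>d^{-4}\|v\|_\infty/3$, and this includes all that satisfy (13). Either way, a fraction $1/(2d^2)$ of the unknown signs is determined. Thus $(k+\tau)^{O(1)}$ repetitions suffice.

Lemma 10 is used $2^{(k+\tau)^{O(1)}}$ times. With a confidence parameter $(k+\tau)^{O(1)}$, all uses succeed with probability at least $1/2$. We check (iii) from the sizes of the classes and repeat the construction if necessary. □

**Theorem 12.** *An instance with $n\geq1$ groups of size at most $b$ can be solved in expected time $n(k+b+m)^{O(1)}$.*

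**Proof.** By duplicating items, give each group exactly $b$ numbered items. Apply Lemma 11 to all nonzero differences of two functions within a group. Zero differences form one more class, which is always settled. Let $\lambda$ be the depth of the tree. We can choose $\tau=(k+b)^{O(1)}$ such that
$$(\lambda+1)^k\,b^2\,2^{-\tau}\le1/2.\tag{14}$$

The *type* of a group is the tuple of the classes of its differences. For each type and each item number, precompute the sum of the corresponding functions.

Consider a cell that meets $Y$. If all classes of a type are settled, one item number is maximal on the closed cell in every group of this type. Fix these items and add their precomputed sum to $\ell_0$. At most $b^22^{-\tau}n$ groups remain. They form the *residual instance* of the cell, whose domain is the intersection of $Y$ with the closed cell. Its function agrees with $F$ on that domain. It can be written down in time proportional to its size, plus $2^{(k+b)^{O(1)}}$.

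We solve some residual instances recursively. Each solution gives a point $y_j$ and, implicitly, a plan $x_j$ of the whole instance. Put
$$T:=\min_jF(y_j),\qquad U:=\{y\in Y: L_{x_j}(y)<T\text{ for all }j\}.$$
Initially $U=Y$. The set $U$ is convex and only shrinks. Solving the residual instance of a cell removes that cell from $U$.

For an affine subspace $\Lambda$, the following procedure *clears* $\Lambda$, that is, it makes $U\cap\Lambda$ empty. Descend the tree, keeping the property that all of $U\cap\Lambda$ reaches the current node. Stop as soon as this set is empty.

- If the test function is constant on $\Lambda$, follow its sign.
- Otherwise, first clear the intersection of $\Lambda$ with the zero set of the test function. By convexity, $U\cap\Lambda$ now lies strictly on one side. Find this side by linear programming and follow it.
- At a leaf, solve the residual instance.

By induction on the dimension, clearing $\mathbb R^k$ solves at most $(\lambda+1)^k$ residual instances. Afterwards, $\max_jL_{x_j}\ge T$ on $Y$. By duality, some convex combination of the plans $x_j$ has value at least $T$. Together with the best $y_j$, it solves the instance. We write this plan out once, accumulating the coefficients of the fixed items type by type.

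Choose $n_0=2^{(k+b)^{O(1)}}$ larger than all exponential terms above, and use Theorem 9 when $n\le n_0$. In either case, the work outside recursive calls is $n(k+b+m)^{O(1)}$. A residual instance without groups is a single linear program and is charged to its parent.

By (14), the instances at recursion depth $j$ have at most $2^{-j}n$ groups in total. Each has at most $m+2j\lambda$ inequalities. The expected time is therefore at most
$$\sum_{j\ge0}2^{-j}n\,(k+b+m+2j\lambda)^{O(1)}=n(k+b+m)^{O(1)}.\qquad\square$$

Lemma 1 and Theorems 9 and 12 give the main result.

**Theorem 13.** *For arbitrary real data, a Las Vegas algorithm finds optimal primal and dual solutions of (1), or detects infeasibility, with an expected number of $N(k+\min\{b,\log N\})^{O(1)}$ operations.*

The algorithm of [14,17] is applied only to programs with $(k+\min\{b,\log N\})^{O(1)}$ variables and constraints. Independently of that algorithm, our proofs are a reduction of (1) to programs of this size.

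The exponent is very large, so the method does not compete with [2] for Hitchcock instances of practical size. We have also not removed the factor $(\log N)^{O(1)}$ for groups of unrestricted size. Whether time $Nk^{O(1)}$ is possible in that case remains open.

## References

[1] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, in: Proceedings of STOC, 2021.

[2] U. Brenner, A faster polynomial algorithm for the unbalanced Hitchcock transportation problem, Operations Research Letters 36 (2008) 408–413.

[3] S. Chubanov, A strongly polynomial algorithm for linear systems having a binary solution, Mathematical Programming 134 (2012) 533–570.

[4] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, Journal of the ACM 42 (1995) 488–499.

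[5] M.B. Cohen, C. Musco, J. Pachocki, Online row sampling, in: Proceedings of APPROX/RANDOM, 2016.

[6] M.C. Cohen, I. Lobel, R. Paes Leme, Feature-based dynamic pricing, Management Science 66 (2020) 4921–4943.

[7] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, R. Weismantel, Block-structured integer and linear programming in strongly polynomial and near linear time, in: Proceedings of SODA, 2021.

[8] M.E. Dyer, An $O(n)$ algorithm for the multiple-choice knapsack linear program, Mathematical Programming 29 (1984) 57–63.

[9] J. Edmonds, Matroids and the greedy algorithm, Mathematical Programming 1 (1971) 127–136.

[10] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, Journal of Computer and System Sciences 65 (2002) 612–625.

[11] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

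[12] M. Hopkins, D.M. Kane, S. Lovett, G. Mahajan, Point location and active learning: learning partitions almost optimally, in: Proceedings of FOCS, 2020.

[13] D.M. Kane, S. Lovett, S. Moran, Generalized comparison trees for point-location problems, in: Proceedings of ICALP, 2018.

[14] Y. Li, J. Tang, C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[15] N. Megiddo, Linear programming in linear time when the dimension is fixed, Journal of the ACM 31 (1984) 114–127.

[16] N. Megiddo, A. Tamir, Linear time algorithms for some separable quadratic programming problems, Operations Research Letters 13 (1993) 203–211.

[17] OpenAI, preprint giving a strongly polynomial algorithm for linear programming, 2026, as cited in [14].

[18] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Operations Research 34 (1986) 250–256.

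[19] T. Tokuyama, J. Nakano, Efficient algorithms for the Hitchcock transportation problem, SIAM Journal on Computing 24 (1995) 563–578.

[20] V.N. Vapnik, A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory of Probability and Its Applications 16 (1971) 264–280.

[21] J. Vygen, Geometric quadrisection in linear time, with application to VLSI placement, Discrete Optimization 2 (2005) 362–390.

[22] E. Zemel, An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, Information Processing Letters 18 (1984) 123–128.
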